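\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{bbm}
\usepackage{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\Qk}{\mathcal{Q}}

\title{The Price of Dependence in Wasserstein Concentration of Empirical Measures}
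\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare the expected 1-Wasserstein error of the empirical measure of $n$ dependent random variables with that of $n$ independent draws from their mean law. The only assumption on the dependence is that the variance of every empirical average is at most a constant multiple of its i.i.d.\ value. For every law with a finite first moment on a Polish metric space, we show that the ratio of the two errors is $O(\sqrt{L}\log L)$, where $L=2+\log^* n$ and $\log^*$ is the iterated logarithm. Conversely, we construct pairwise independent, identically distributed points in a finite metric space, depending on $n$, for which the ratio is $\Omega(\sqrt{L/\log L})$. The worst-case price of knowing only variances is therefore $(\log^* n)^{1/2+o(1)}$. The upper bound rests on a loss of rank for harmonic maps on electrical networks, and the lower bound on a recursive graph in which one transport problem is solved at no extra cost alongside another.
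\end{abstract}

\section{Introduction}

Let $\mu_n$ be the empirical measure of random variables $Y_1,\dots,Y_n$, and let $\bar\mu_n$ be its mean. For i.i.d.\ data, the size of $\ex W_1(\mu_n,\bar\mu_n)$ has been studied since Dudley~\cite{Dudley}. Its exact order is known for particular laws, notably the uniform law on the square~\cite{AKT}, and there are general bounds under moment or covering assumptions~\cite{BLG,FG,WB}.

For dependent data, the variances of empirical averages are often all that can be computed. Amini and Vinas~\cite{AV} showed that, under a tail condition of sub-Gaussian type, vanishing variances of the empirical moments force $\ex W_1(\mu_n,\bar\mu_n)\to0$. Their theorem gives no rate, and it raises a basic question. \emph{If the variances are as small as for independent data, is the Wasserstein error also as small as for independent data with the same law?}

The known cases suggest that it is, up to a constant. On the line this follows from the two-sided estimates of Bobkov and Ledoux~\cite{BL1}. For the uniform law on a cube, the same authors obtained the optimal rates under pairwise independence~\cite{BL2}. For general laws, the multiscale arguments of~\cite{Dudley,BLG,FG,WB} need only variances, but they can overshoot the i.i.d.\ error by a power of $\log n$, as they do on the square. We know of no earlier comparison for all laws that loses less than such a power, and of no example with an unbounded ratio.

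We show that the answer is negative, and we determine by how much. The largest possible ratio of the two errors, over all metric spaces and laws, is $(\log^* n)^{1/2+o(1)}$. The upper bound needs only a finite first moment, and its constant is independent of the space and its dimension. The lower bound holds already for pairwise independent samples.

For the upper bound, the difficulty is to turn a Lipschitz map into Hilbert space into a scalar test function that correlates with the sampling noise at all scales. On the square one can truncate the solution of a Poisson equation~\cite{AST,BL2}, but that step uses the regularity of the space. We use instead a stopped martingale of bump functions, in the spirit of~\cite{AKT}. The bumps come from a spectral embedding, as in the higher-order Cheeger inequalities~\cite{LOT}, and Maz'ya's truncation method~\cite{Mazya} shows that optimal bumps satisfy a Hardy inequality. The key step is that the gradient of a harmonic map has nearly bounded rank inside many nested bumps. It is similar in spirit to Hino's bound on martingale dimension~\cite{Hino}. The lower bound uses the edge replacement and differentiation familiar from diamond graphs~\cite{NR,LR}. Bourgain~\cite{Bourgain} showed that transport norms can contain $\ell_\infty^K$. Here a similar effect has to be produced by $K$ noises that are independent from point to point.

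\section{Preliminaries}

Let $(\mathcal X,d)$ be a complete separable metric space, and write $\mu f=\int f\,d\mu$. For probability measures with finite first moments,
\[
W_1(\mu,\nu)=\sup_{f\in\Lip(1)}(\mu f-\nu f),
\]
which is also the least value of $\ex\, d(X,Y)$ over couplings of $\mu$ and $\nu$. Our benchmark is
\[
w_n(\mu)=\ex\, W_1(\hat\mu_n,\mu),
\]
where $\hat\mu_n$ is the empirical measure of $n$ independent draws from $\mu$. Let $\log^* n$ be the number of applications of $\log_2$ needed to bring $n$ to at most $1$, and put $L_n=2+\log^* n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Variance Domination}

\begin{definition}[Variance Domination]
A random probability measure $\nu$ with mean $\mu$ is \emph{$(n,\sigma)$-dominated} if
\begin{equation}\label{eq:dom}
\var(\nu f)\le\frac{\sigma^2}{n}\var_\mu(f)\qquad\text{for all } f\in L^2(\mu).
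\end{equation}
\end{definition}

For $\nu=\hat\mu_n$ there is equality with $\sigma=1$. Part (c) below identifies \eqref{eq:dom} as a quantitative form of the moment condition of~\cite{AV}, uniform in the degree.

\begin{lemma}[Sufficient Conditions]\label{lem:examples}
The measure $\mu_n=\frac1n\sum_i\delta_{Y_i}$ is $(n,\sigma)$-dominated in each of the following cases.
\begin{enumerate}[(a)]
\item The $Y_i$ are pairwise independent, with any marginals, and $\sigma=1$.
\item The $Y_i$ form a stationary Markov chain whose transition operator has norm $\rho<1$ on the centered functions in $L^2$, and $\sigma^2=(1+\rho)/(1-\rho)$.
\item $\mathcal X=\reals^d$, the polynomials form a dense subspace of $L^2(\bar\mu_n)$, and \eqref{eq:dom} holds for polynomials.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\var(\mu_nf)=n^{-2}\sum_i\var f(Y_i)$, and the variance is concave in the law. In (b), sum the covariances. In (c), both sides of \eqref{eq:dom} are continuous in $L^2(\bar\mu_n)$, because $\ex(\mu_nf)^2\le\bar\mu_nf^2$.
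\end{proof}

\section{Main Results}

The first theorem compares dependent and independent data, one law at a time.

\begin{theorem}\label{thm:upper}
Let $\mu$ be a probability measure with a finite first moment on a complete separable metric space. Every $(n,\sigma)$-dominated random probability measure $\nu$ with mean $\mu$ satisfies
\[
\ex\,W_1(\nu,\mu)\le\bigl(2+C\sigma\sqrt{L_n}\,\log L_n\bigr)\,w_n(\mu).
\]
\end{theorem}

Thus any upper bound on the i.i.d.\ error, however it was proved, transfers with this factor to the data in Lemma~\ref{lem:examples}. We have not tried to optimize $C$.

\subsection{Sharpness}

\begin{theorem}\label{thm:lower}
For every $n$ there are a finite metric space, a law $\mu$ on it, and pairwise independent variables $Y_1,\dots,Y_n$, each with law $\mu$, such that
\[
\ex\,W_1(\mu_n,\mu)\ge c\sqrt{\frac{L_n}{\log L_n}}\;w_n(\mu)>0.
\]
Moreover, $\mu$ is the average of finitely many laws $\mu^k$, each of which satisfies $w_n(\mu^k)\ge c\sqrt{L_n/\log L_n}\;w_n(\mu)$.
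\end{theorem}

Together, the two theorems give
\[
\sup\frac{\ex\,W_1(\mu_n,\mu)}{w_n(\mu)}=(\log^* n)^{1/2+o(1)},
\]
where the supremum is over all spaces, all nondegenerate laws with a finite first moment, and all pairwise independent samples of size $n$. In particular, no estimate that uses only \eqref{eq:dom} can be within a universal constant of $w_n(\mu)$ for all spaces and laws. The last assertion of Theorem~\ref{thm:lower} concerns independent data alone: a mixture can have a much smaller empirical error than every one of its components.

The examples embed isometrically in $(\reals^d,\norm{\cdot}_\infty)$ with $d$ depending on $n$. We do not settle whether the ratio is bounded in a fixed dimension $d\ge2$.

\section{Bump Approximations}

A \emph{network} is a finite connected graph on the vertex set $[n]$, $n\ge2$, whose edges are compact intervals of positive length. Let $H^1$ consist of the continuous functions on it that are absolutely continuous on each edge and have finite energy $\En(u)=\int|u'|^2$. Integrals are with respect to length, and $\En(u,v)=\int u'v'$. Recall that $u'=0$ almost everywhere on each level set of $u$. We call $u$ \emph{harmonic} on an open set $O$ if $\En(u,v)=0$ for every $v\in H^1$ that vanishes off $O$.

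We write $|B|$ for the number of vertices in a set $B$, and $\bar u$ for the average of $u$ over the vertices. For a vector-valued $F$, let $S(F)$ be the sum of the singular values of the matrix with rows $F(1),\dots,F(n)$. This section proves the following statement.

\begin{proposition}\label{prop:network}
Let $F\in H^1$ be vector-valued, with $\bar F=0$ and $S=S(F)>0$, and let $g\sim N(0,I_n)$. There are a number $A\ge cS^2/\En(F)$, a random $f\in H^1$ determined by $g$, and a deterministic function $H$, such that $|f'|\le H$ almost everywhere and
\[
\ex\sum_{i=1}^n g_i\,(f(i)-\bar f)\ge cA,\qquad \int H^2\le CA\,L_n\log L_n.
\]
\end{proposition}

\subsection{A Nested Family of Bumps}

A \emph{bump} is a function $\phi\in H^1$ with values in $[0,1]$ whose \emph{support} $\{\phi>0\}$ contains at most $n/2$ vertices and whose \emph{core} $\{i\in[n]:\phi(i)=1\}$ has size $m(\phi)\ge1$. A \emph{packing} $\Pk$ is a possibly empty family of bumps with disjoint supports. Put
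\[
M(\Pk)=\sum_{\phi\in\Pk}\sqrt{m(\phi)},\qquad \En(\Pk)=\sum_{\phi\in\Pk}\En(\phi).
\]

\begin{lemma}\label{lem:initial}
There are packings $\Pk_\rho$, indexed by at most $C\log n$ consecutive integer powers $\rho$ of $2$, such that $\sum_\rho\rho M(\Pk_\rho)\ge cS$ and $\sum_\rho\rho^2\En(\Pk_\rho)\le C\En(F)$.
\end{lemma}

\begin{proof}
In this proof $s,r,\theta$ range over integer powers of $2$. Let $F_s$ be the projection of $F$ on the right singular vectors with singular values in $(s/2,s]$. Then $\bar F_s=0$, $\sum_s|F_s'|^2\le|F'|^2$, and $S\le2\sum_{s,i}|F_s(i)|^2/s$. Let
\[
N_s(i)=\{i'\in[n]:|F_s(i')-F_s(i)|\le|F_s(i)|/10\}.
\]
Projecting on the direction of $F_s(i)$ gives
\begin{equation}\label{eq:smallball}
0.81\,|F_s(i)|^2\,|N_s(i)|\le s^2.
\end{equation}

Call $i$ \emph{light} for $s$ if $|N_s(i)|\le n/2$, and heavy otherwise. The light vertices carry at least a third of $\sum_i|F_s(i)|^2$. To see this, let $v$ be a value of $F_s$ of largest norm among the heavy vertices, and let $W=\{i:|F_s(i)-v|\le|v|/5\}$. Then $|W|>n/2$, and $W$ contains every heavy vertex, because two sets of size greater than $n/2$ intersect. The heavy vertices contribute at most $|W||v|^2$. Since $\bar F_s=0$, Cauchy--Schwarz gives $\sum_{i\notin W}|F_s(i)|^2\ge\frac{16}{25}|W||v|^2$, as needed.

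Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[1,2]$ and to $0$ off $[1/2,4]$. Define
\[
F^{(r)}=\bigl(\chi(|F_s|/r)\,(F_s,r)\bigr)_s,\qquad
B_r(i,\rho)=\{i'\in[n]:|F^{(r)}(i')-F^{(r)}(i)|\le\rho\}.
\]
The map $v\mapsto\chi(|v|/r)(v,r)$ is $C$-Lipschitz and vanishes unless $r/2\le|v|\le4r$. Hence $\sum_r\En(F^{(r)})\le C\En(F)$.

Let $I_r$ be the set of $i$ that are light for some $s$ with $r\le|F_s(i)|<2r$. For such $i,s$ and $i'\in B_r(i,r/64)$, the last coordinate in block $s$ shows that $\chi(|F_s(i')|/r)\ge63/64$. So $|F_s(i')|\le4r$ and $|F_s(i')-F_s(i)|\le5r/64$. Thus $B_r(i,r/64)\subset N_s(i)$. Put
\[
Q(\theta)=\sum_r\sum_{i\in I_r}\theta r\,|B_r(i,\theta r)|^{-1/2}.
\]
For fixed $i$ and $r$, the sum of $|F_s(i)|^2/s$ over the admissible $s$ is at most $8r^2/s_{\min}$. Applying \eqref{eq:smallball} at $s_{\min}$ gives $Q(1/64)\ge cS$.

Since $Q(\theta)\to0$ as $\theta\to0$, we can choose $\theta\le1/64$ maximizing $Q$. Write $\rho=\theta r$, and call $i\in I_r$ \emph{good} if $|B_r(i,\rho)|\le256|B_r(i,\rho/8)|$. The other terms of $Q(\theta)$ sum to at most $Q(\theta/8)/2\le Q(\theta)/2$. For each $r$, choose a maximal set of good vertices $z$ whose images under $F^{(r)}$ are more than $\rho/2$ apart. The functions
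\[
\phi_z=\min\bigl\{1,\;(2-8|F^{(r)}-F^{(r)}(z)|/\rho)_+\bigr\}
\]
form a packing $\Pk_\rho$ with $\rho^2\En(\Pk_\rho)\le64\En(F^{(r)})$. Each good $i$ lies in some $B_r(z,\rho/2)$, and this set is then contained in $B_r(i,\rho)$. Therefore
\[
\sum_{i\text{ good}}|B_r(i,\rho)|^{-1/2}\le\sum_z|B_r(z,\rho/2)|^{1/2}\le16M(\Pk_\rho),
\]
and $\sum_\rho\rho M(\Pk_\rho)\ge cS$. Finally, only $r\le S$ occurs, and $M(\Pk_\rho)\le n$. So we may discard all $r$ below a small multiple of $S/n$.
\end{proof}

We next replace these packings by optimal ones that fit inside one another.

\begin{lemma}[Nested Packings]\label{lem:nested}
Let $\eta\le1/16$ be a power of $1/2$. There are $J\le C\log n$, amplitudes $r_j=r_0\eta^{3j}$, levels $\tau_j\in[1/4,1/2]$, and packings $\Qk_j$, $j\in[J]$, with the following properties. Write $\Phi_j=\sum_{\phi\in\Qk_j}\phi$, and let $\phi\in\Qk_j$.
\begin{enumerate}[(a)]
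\item $\sum_jr_j^2\En(\Qk_j)\le\sum_jr_jM(\Qk_j)$, and the right side is at least $c_\eta S^2/\En(F)$.
\item The support of $\phi$ is connected. On it, $\Phi_i$ takes no value in $\tau_i+\eta^{j-i}\ints$, for each $i<j$.
\item $\phi$ is harmonic on $\{0<\phi<1\}$. Also $\En(\phi,v)\ge0$ if $v\in H^1$ is nonnegative and vanishes off $\{\phi>0\}$.
\item Every $u\in H^1$ satisfies $\int\phi'^2(u-u_\phi)^2\le C_0\int\phi^2u'^2$ for some number $u_\phi$. Here $C_0\ge1$ is absolute and does not depend on $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep the best geometric subsequence of ratio $\eta^3$ in Lemma~\ref{lem:initial}, and multiply its amplitudes by a common factor. This gives packings $\Pk_j$ and amplitudes $r_j$ with
\[
A_0:=\sum_jr_jM(\Pk_j)\ge c_\eta S^2/\En(F),\qquad\sum_jr_j^2\En(\Pk_j)\le A_0/8.
\]
Let $\omega_j$ be the measure that gives mass $r_j/\sqrt{m(\phi)}$ to each core vertex of each $\phi\in\Pk_j$. Its total mass is $r_jM(\Pk_j)$.

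We choose $\Qk_1,\tau_1,\Qk_2,\tau_2,\dots$ in this order. For $i<j$ write $\delta_{ij}=\dist(\Phi_i-\tau_i,\eta^{j-i}\ints)$. Let $\Qk_j$ maximize
\begin{equation}\label{eq:objective}
r_jM(\Qk)-r_j^2\En(\Qk)
\end{equation}
among packings that vanish on $\bigcup_{i<j}\{\delta_{ij}=0\}$. A maximizer exists: a packing has at most $n$ bumps, and a maximizing sequence has a subsequence with fixed cores that converges uniformly and weakly in $H^1$. Once $\Qk_i$ is fixed, choose $\tau_i$ so that
\[
\sum_{j>i}\omega_j\{\delta_{ij}<\eta^{2(j-i)}\}\le\sum_{j>i}2\eta^{j-i}r_jM(\Pk_j).
\]
This is possible because the inequality holds on average over $\tau_i\in[1/4,1/2]$.

(a) The first inequality follows by comparison with the empty packing. For the second, let $\chi_j$ be the minimum of $1$ and the functions $\eta^{-2(j-i)}\delta_{ij}$, $i<j$. Compare $\Qk_j$ with $\{\min(\phi,\chi_j):\phi\in\Pk_j\}$. Here and below, functions with empty core are dropped, which only increases \eqref{eq:objective}. Since $\sqrt{m'}\ge m'/\sqrt m$ for $m'\le m$, the total loss in the first term of \eqref{eq:objective} is at most $\sum_j\omega_j\{\chi_j<1\}\le4\eta A_0$. The total increase in the second is at most
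\[
\sum_jr_j^2\En(\chi_j)\le\sum_{i<j}\eta^{2(j-i)}r_i^2\En(\Qk_i)\le\sum_ir_i^2\En(\Qk_i).
\]
Summing over $j$ gives $\sum_jr_jM(\Qk_j)\ge(1-4\eta-1/8)A_0\ge A_0/2$.

For the remaining parts, note that replacing $\phi$ by a packing supported in $\{\phi>0\}$ cannot increase \eqref{eq:objective}.

(b) If the support split into two nonempty open sets, we could separate the two parts of $\phi$, or delete one with empty core, and strictly increase \eqref{eq:objective}. The second assertion holds by construction.

(c) Compare $\phi$ with $\min\{1,(\phi+tv)_+\}$ and let $t\to0$. Both signs of $t$ are allowed for the first assertion, and $t>0$ for the second.

(d) Let $u_\phi$ be a median of $u$ on the core. By symmetry it suffices to treat $v=(u-u_\phi)_+$. For $k\in\ints$ put $t_k=2^{k/2}$, let $p_k\le1/2$ be the fraction of the core where $v>t_k$, and set
\[
e_k=\int_{\{v>t_k\}}\phi'^2,\qquad
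\epsilon_k=\frac{e_k}{44}+C2^{-k}\int_{\{t_k<v\le t_{k+1}\}}\phi^2v'^2.
\]
Let $\chi$ equal $-1$ where $v\le t_k$, equal $1$ where $v\ge t_{k+1}$, and be affine in $v$ in between. The inequality $(a+b)^2\le\frac{45}{44}a^2+45b^2$ gives
\[
\En(\phi\chi_+)+\En(\phi\chi_-)\le\En(\phi)+\epsilon_k,\qquad
\En(\phi\chi_-)\le\En(\phi)-e_{k+1}+\epsilon_k.
\]
Put $\kappa=\sqrt{m(\phi)}/r_j$. Comparing $\phi$ first with the pair $\phi\chi_\pm$, and then with $\phi\chi_-$ alone, we obtain
\[
\kappa\bigl(\sqrt{p_{k+1}}+\sqrt{1-p_k}-1\bigr)\le\epsilon_k,\qquad e_{k+1}\le\kappa p_k+\epsilon_k.
\]
For $p\le1/2$ we have $\sqrt p\ge\sqrt2\,p$ and $\sqrt{1-p}\ge1-(2-\sqrt2)p$. Multiply by $2^k$ and sum; the sums converge because $v$ is bounded. As $\sqrt2/2-(2-\sqrt2)>1/10$, the first inequality gives $\kappa\sum2^kp_k\le10\sum2^k\epsilon_k$. The second then gives
\[
\frac12\sum_k2^ke_k\le11\sum_k2^k\epsilon_k\le\frac14\sum_k2^ke_k+C\int\phi^2v'^2.
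\]
This proves (d), since $\int\phi'^2v^2\le\sum_k2^ke_k$.
\end{proof}

From now on $\eta$ is an absolute constant, small enough for the arguments below. Index the bumps of all the $\Qk_j$ by letters $\alpha,\beta,\gamma$. The bump $\phi_\alpha$ has support $O_\alpha$, \emph{generation} $j(\alpha)$, amplitude $r_\alpha=r_{j(\alpha)}$ and level $\tau_\alpha=\tau_{j(\alpha)}$. Define
\[
R_\alpha=\{\phi_\alpha>\tau_\alpha\},\qquad
V_\alpha=[n]\cap\{\phi_\alpha>\tau_\alpha+\tfrac14\},\qquad
\psi_\alpha=\min\{(\phi_\alpha-\tau_\alpha)_+,\tfrac14\}.
\]
If $i=j(\alpha)<j(\beta)=j$, then parts (b) and (c) have the following consequences.
\begin{enumerate}[label=(N\arabic*)]
\item The oscillation of $\Phi_i$ on $O_\beta$ is at most $\eta^{j-i}$. If $\Phi_i>0$ throughout $O_\beta$, then $O_\beta$ lies in the support of a single bump of generation $i$.
\item On $O_\beta$, the function $\phi_\alpha$ stays below $\tau_\alpha$, or between $\tau_\alpha$ and $\tau_\alpha+1/4$, or above $\tau_\alpha+1/4$. In each case $\psi_\alpha$ is harmonic on $O_\beta$.
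\end{enumerate}
Call $\alpha$ an \emph{ancestor} of $\beta$ if $j(\alpha)<j(\beta)$ and $O_\beta\subset R_\alpha$. By (N2), this makes the bumps into a forest. The \emph{depth} of a bump is its number of ancestors, and the regions $R_\alpha$ at any one depth are disjoint.

\subsection{Loss of Rank}

For $U\in H^1$ with values in $\reals^D$ and a bounded weight $\omega\ge0$, put
\[
\Gamma(\omega)=\int\omega\,U'U'^{\top},\qquad\Delta(\omega)=D\,(\det\Gamma(\omega))^{1/D}.
\]
We have $\Delta\le\tr\Gamma$. By Minkowski's determinant inequality, $\Delta$ is superadditive and monotone. The next lemma shows that superadditivity is strict, by a fixed factor, inside a bump.

\begin{lemma}\label{lem:onestep}
There are absolute constants $D$ and $\epsilon_0>0$, not depending on $\eta$, with the following property. Let $U$ be harmonic on $O_\alpha$. Consider finitely many weights $\omega_\beta=p_\beta\phi_\beta^2$, with $p_\beta\ge0$ and repeated bumps allowed, such that $\sum_\beta\omega_\beta\le\phi_\alpha^2$. Suppose that each $O_\beta$ lies in $O_\alpha$ and that $\sup_{O_\beta}\phi_\alpha\le(1+\sqrt\eta)\inf_{O_\beta}\phi_\alpha$. Then
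\[
\sum_\beta\Delta(\omega_\beta)\le(1-2\epsilon_0)\,\Delta(\phi_\alpha^2).
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_\alpha$, and $\zeta=\phi'/\phi$ on $O_\alpha$. We may assume $\Delta(\phi^2)>0$ and, after a linear change of coordinates, $\Gamma(\phi^2)=I/D$. Then $\Delta(\phi^2)=\int\phi^2|U'|^2=1$. Apply Lemma~\ref{lem:nested}(d) to each coordinate. After translating $U$, we have
\[
\int\phi^2\zeta^2|U|^2\le C_0,\qquad\int\phi_\beta'^2|U-U_\beta|^2\le C_0\int\phi_\beta^2|U'|^2
\]
for suitable vectors $U_\beta$. Let $\Pi_\beta$ be the orthogonal projection on a line containing $U_\beta$.

If $v\in H^1$ vanishes off $O_\beta$, apply Lemma~\ref{lem:nested}(c) to $\phi$ and the test function $(M-\phi)v^2$, where $M=\sup_{O_\beta}\phi$. This gives $\int\phi'^2v^2\le2\int\phi'(M-\phi)vv'$, and hence $\int\zeta^2v^2\le4\eta\En(v)$. Taking for $v$ the coordinates of $\phi_\beta(U-U_\beta)$, we get
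\begin{equation}\label{eq:frozen}
\sum_\beta\int\omega_\beta\zeta^2|U-U_\beta|^2\le8(1+C_0)\eta\le\frac1{16}.
\end{equation}

Put $\omega_0=\phi^2-\sum_\beta\omega_\beta$ and
\[
a=\int\omega_0|U'|^2+\sum_\beta\int\omega_\beta|\Pi_\beta U'|^2.
\]
Testing the harmonicity of $U$ against $\phi^2U$ gives $1=-2\int\phi^2\zeta\ip{U,U'}$. Split $\phi^2$ into $\omega_0$ and the $\omega_\beta$, and use
\[
|\ip{U,U'}|\le|U||\Pi_\beta U'|+|U-U_\beta||U'|.
\]
Cauchy--Schwarz and \eqref{eq:frozen} yield $1/2\le\sqrt{C_0a}+1/4$, so $a\ge1/(16C_0)$.

Since $\det(I-\Pi_\beta/2)=1/2$, the arithmetic--geometric mean inequality gives
\[
\sum_\beta\Delta(\omega_\beta)\le2^{1/D}\sum_\beta\tr\bigl((I-\Pi_\beta/2)\Gamma(\omega_\beta)\bigr)\le2^{1/D}(1-a/2).
\]
Take $\epsilon_0=1/(128C_0)$ and $D$ large enough.
\end{proof}

Let $\lambda_D$ denote the $D$th largest eigenvalue, taken to be zero for matrices of size less than $D$.

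\begin{lemma}[Loss of Rank]\label{lem:rank}
Let $\alpha$ be a bump. Let $U$ have any finite number of coordinates, each a multiple of some $\psi_\gamma$ with $j(\gamma)\le j(\alpha)$. For $b\ge1$, let $\mathcal B$ be the set of descendants of $\alpha$ whose depth exceeds that of $\alpha$ by $b+1$. Then
\[
\sum_{\beta\in\mathcal B}\lambda_D\Bigl(\int_{R_\beta}U'U'^\top\Bigr)\le Ce^{-cb}\int_{R_\alpha}|U'|^2.
\]
\end{lemma}

\begin{proof}
It suffices to prove, for every linear image of $U$ in $\reals^D$, that
\begin{equation}\label{eq:detdecay}
\sum_{\beta\in\mathcal B}\Delta(\ind_{R_\beta})\le Ce^{-cb}\Delta(\ind_{R_\alpha}).
\end{equation}
Indeed, if $\Gamma\succeq0$ and $G$ is a standard Gaussian matrix with $D$ rows, then $c\lambda_D(\Gamma)\le\ex\det(G\Gamma G^\top)^{1/D}\le\tr\Gamma$. By (N2), each such image is harmonic on the support of every descendant of $\alpha$.

Let $j_0=j(\alpha)$. For a point $x$, form a random set $\Sigma_x$ by including each generation $i>j_0$ independently with probability $\Phi_i(x)^2/2$. A \emph{node} is a pair $(\Sigma,\beta)$, where $\beta$ is a descendant of $\alpha$ of some generation $j$, the set $\Sigma$ consists of generations in $(j_0,j)$, and
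\begin{equation}\label{eq:node}
\inf_{O_\beta}\Phi_i\ge\eta^{(j-i)/2}\qquad\text{for all } i\in\Sigma.
\end{equation}
Its weight is $\omega_{\Sigma,\beta}=\pi_{\Sigma,j}\,\phi_\beta^2/2$, where $\pi_{\Sigma,j}(x)=\pr(\Sigma_x\cap(j_0,j)=\Sigma)$. The function $\pi_{\Sigma,j}$ is a product of factors $\Phi_i^2/2$ and $1-\Phi_i^2/2$. So (N1) and \eqref{eq:node} give
\begin{equation}\label{eq:flat}
\sup_{O_\beta}\pi_{\Sigma,j}\le q\inf_{O_\beta}\pi_{\Sigma,j},\qquad q:=\prod_{k\ge1}(1+\eta^{k/2})^2\le1+C\sqrt\eta.
\end{equation}

Say that a node $(\Sigma',\beta')$ \emph{precedes} $(\Sigma,\beta)$ if $j(\beta')\in\Sigma$, $\Sigma'=\Sigma\cap(j_0,j(\beta'))$, and $O_\beta\subset O_{\beta'}$. For $x\in O_\beta$, the weight $\omega_{\Sigma,\beta}(x)$ is the probability of the event $\Sigma_x\cap(j_0,j]=\Sigma\cup\{j\}$. If the supports of two distinct nodes contain $x$ and their events are compatible, then one precedes the other, by \eqref{eq:node} and (N1). Thus the nodes form a forest. The weights of the children of a node sum to at most its own weight, and the weights of the roots sum to at most $\ind_{R_\alpha}$.

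Apply Lemma~\ref{lem:onestep} to a node and its children. Take $p_\beta$ to be the infimum of $\pi$ for the child divided by the supremum of $\pi$ for the parent, each over its own support. The oscillation hypothesis follows from \eqref{eq:node} and (N1). By \eqref{eq:flat}, the total of $\Delta$ contracts by the factor $q^2(1-2\epsilon_0)\le1-\epsilon_0$. Consequently,
\begin{equation}\label{eq:deep}
\sum_{\text{nodes with at least }b/80\text{ predecessors}}\Delta(\omega_{\Sigma,\beta})\le Ce^{-cb}\Delta(\ind_{R_\alpha}).
\end{equation}

Now fix $\beta\in\mathcal B$ and $x\in R_\beta$. Let $\beta'$ be a descendant of $\alpha$ with $x\in O_{\beta'}$. If \eqref{eq:node} fails for $\beta'$ at $i=j(\beta')-k$, then $\Phi_i(x)\le2\eta^{k/2}$. Hence $(\Sigma_x\cap(j_0,j(\beta')),\beta')$ fails to be a node with probability at most $\sum_k2\eta^k\le4\eta$.

Each of the $b$ bumps $\beta'$ strictly between $\alpha$ and $\beta$ has $\phi_{\beta'}(x)>1/4$. With probability at least $1/32-4\eta\ge1/40$, it gives a node and $j(\beta')\in\Sigma_x$. With probability at least $1/80$, this happens for at least $b/80$ of them. So with probability at least $1/80-4\eta\ge1/100$, the pair $(\Sigma_x\cap(j_0,j(\beta)),\beta)$ is one of the nodes in \eqref{eq:deep}. For each such node, \eqref{eq:flat} gives
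\[
\Delta(\omega_{\Sigma,\beta})\ge\frac{\pi_{\Sigma,j(\beta)}(x)}{32q}\,\Delta(\ind_{R_\beta}).
\]
Summing over $\Sigma$ and $\beta$ proves \eqref{eq:detdecay}.
\end{proof}

\subsection{The Random Test Function}

Put $A=\sum_\alpha r_\alpha\sqrt{|V_\alpha|}$, and call $r_\alpha\sqrt{|V_\alpha|}$ the \emph{value} of $\alpha$. Since $V_\alpha$ contains the core of $\phi_\alpha$, Lemma~\ref{lem:nested}(a) gives
\begin{equation}\label{eq:A}
A\ge cS^2/\En(F),\qquad\sum_\alpha r_\alpha^2\En(\psi_\alpha)\le A.
\end{equation}

\begin{lemma}\label{lem:haar}
After discarding bumps of total value at most $A/4$, we can assign a unit vector $e_\beta\in\reals^n$ to each remaining bump, so that vectors from different generations are orthogonal and
\[
\sum_ie_\beta(i)\,(\psi_\beta(i)-\bar\psi_\beta)\ge\sqrt{|V_\beta|}/8.
\]
\end{lemma}

\begin{proof}
By (N2), each $V_\beta$ is contained in or disjoint from each $V_\alpha$ of an earlier generation. If it is contained in none, let $e_\beta$ be its normalized indicator. The inequality holds because $\psi_\beta=1/4$ on $V_\beta$ and $\bar\psi_\beta\le1/8$.

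Otherwise, call the latest such $\alpha$ with $V_\beta\subset V_\alpha$ the \emph{host} of $\beta$. Group these bumps by host, generation, and $\lfloor\log_2|V_\beta|\rfloor$. Pair them within each group, discarding at most one per group. Summing two geometric series for each host bounds the discarded value by $10\eta^3A$. For a pair $\beta,\beta'$, let $e_\beta=-e_{\beta'}$ be the normalization of $\ind_{V_\beta}/|V_\beta|-\ind_{V_{\beta'}}/|V_{\beta'}|$. Since $\psi_\beta$ vanishes on $V_{\beta'}$, the left side of the inequality is at least $\frac14\sqrt{|V_\beta|/3}$.

A vector from an earlier generation vanishes on $V_\beta$ in the first case, and is constant on $V_\beta\cup V_{\beta'}$ in the second. This gives orthogonality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:network}]
Let $s_\alpha=\operatorname{sign}\ip{e_\alpha,g}$, and let $s_\alpha=0$ for the discarded bumps, which remain in the forest. We will take
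\[
f=\sum_\alpha h_\alpha r_\alpha\psi_\alpha,\qquad h_\alpha=\theta_\alpha s_\alpha,
\]
where $\theta_\alpha\in\{0,1\}$ depends only on the signs of the ancestors of $\alpha$.

\emph{Blocks.} Let $T_0$ be a power of $4$, and put $T_{k+1}=4^{\sqrt{T_k}}$ and $b_k=C_1\sqrt{T_k}$. Choose the integer $C_1$ so that $e^{-cb_k}\le T_{k+1}^{-4}$, with $c$ from Lemma~\ref{lem:rank}. Then choose $T_0$ so that $\sum_kb_k/T_k\le1/4$. Let $K\ge1$ be minimal with $T_{K-1}\ge J$; thus $K\le CL_n$.

A \emph{$k$-block} is an integer interval $[aT_k,(a+1)T_k)$ with $a\in\ints$. An integer is \emph{silent} if, for some $k<K$, it is among the last $b_k$ elements of its $k$-block. The \emph{height} of a bump is its depth plus a common shift in $[0,T_{K-1})$. By averaging, we can choose the shift so that the bumps of silent height have total value at most $A/4$. All heights lie in one $K$-block.

\emph{The stopping rule.} A \emph{gate} is a pair $(\alpha,k)$ such that $k<K$ and the height $t$ of $\alpha$ is a multiple of $T_k$. Consider the ancestors $\gamma$ of $\alpha$ whose heights are less than $t-b_k$ and lie in the $(k+1)$-block of $t$. Let $U_{\alpha,k}=(r_\gamma\psi_\gamma)_\gamma$ and $h_{\alpha,k}=(h_\gamma)_\gamma$ be indexed by them. Let $P_{\alpha,k}$ project on the top $D$ eigenvectors of $\int_{R_\alpha}U_{\alpha,k}'U_{\alpha,k}'^\top$, or on all of them if there are fewer. The gate is \emph{closed} if
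\[
|P_{\alpha,k}h_{\alpha,k}|>\lambda,\qquad\lambda^2:=2D\log(4DK).
\]
Define $\theta_\beta$ by induction on the depth. Set $\theta_\beta=0$ if the height of $\beta$ is silent, or if there is a closed gate $(\alpha,k)$ such that $\alpha$ is $\beta$ or an ancestor of $\beta$ and the two heights lie in the same $k$-block. Otherwise set $\theta_\beta=1$.

\emph{Correlation with $g$.} Along a chain of ancestors, the $h_\gamma$ are martingale differences bounded by $1$. By Azuma's inequality, a gate is closed with probability at most $2De^{-\lambda^2/(2D)}=1/(2K)$. At most $K$ gates affect $\beta$, so $\pr(\theta_\beta=1)\ge1/2$ unless its height is silent. For a retained bump, $\theta_\beta$ depends only on the component of $g$ orthogonal to $e_\beta$. Hence $\ex[h_\beta g]=\sqrt{2/\pi}\,\pr(\theta_\beta=1)\,e_\beta$. Lemma~\ref{lem:haar} now gives $\ex\sum_ig_i(f(i)-\bar f)\ge cA$.

\emph{The envelope.} For $k<K$, define $H_k\ge0$ by
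\[
H_k^2=T_{k+1}\sum_{\alpha:\,(\alpha,k)\text{ is a gate}}\ind_{R_\alpha}\,|(I-P_{\alpha,k})U_{\alpha,k}'|^2.
\]
The integral of a summand is at most $T_{k+1}\lambda_D(\int_{R_\alpha}U_{\alpha,k}'U_{\alpha,k}'^\top)$. If $U_{\alpha,k}$ is nonempty, it is determined by $k$ and the ancestor $b_k+1$ steps above $\alpha$. Group the gates by this ancestor and apply Lemma~\ref{lem:rank}. A given $\gamma$ occurs for such ancestors at no more than $T_{k+1}$ depths, and the regions at each depth are disjoint. By \eqref{eq:A},
\begin{equation}\label{eq:Hk}
\int H_k^2\le CT_{k+1}^3e^{-cb_k}A\le CA/T_{k+1}.
\end{equation}

Fix a point $x$ outside a null set. The bumps whose regions contain $x$ form a chain. If it has a member $\alpha$ of height $t$, put $h_t=h_\alpha$ and $u_t=r_\alpha\psi_\alpha'(x)$; otherwise put $h_t=u_t=0$. Then $f'(x)=\sum_th_tu_t$. We claim that, for every $g$, every $k\le K$, and every $k$-block $B$,
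\begin{equation}\label{eq:envelope}
\Bigl|\sum_{t\in B}h_tu_t\Bigr|\le\sqrt{T_0+k\lambda^2}\,\Bigl(\sum_{t\in B}u_t^2\Bigr)^{1/2}+\sum_{i<k}H_i(x).
\end{equation}
For $k=0$ this is Cauchy--Schwarz. Let $B$ be a $(k+1)$-block, and let $B'$ be its last $k$-block that contains a nonzero $h_t$. If the chain has a member before $B'$, then it has a member $\alpha$ at the first height of $B'$, and the gate $(\alpha,k)$ is not closed. The preceding $b_k$ heights are silent. So the part of the sum before $B'$ equals $\ip{h_{\alpha,k},U_{\alpha,k}'(x)}$. Splitting it with $P_{\alpha,k}$ and using $|h_{\alpha,k}|^2\le T_{k+1}$, we bound its absolute value by
\[
\lambda\Bigl(\sum_{t\in B\setminus B'}u_t^2\Bigr)^{1/2}+H_k(x).
\]
Add \eqref{eq:envelope} for $B'$ and apply Cauchy--Schwarz to complete the induction.

We may therefore take $H=\sqrt{T_0+K\lambda^2}\,(\sum_\alpha r_\alpha^2\psi_\alpha'^2)^{1/2}+\sum_{k<K}H_k$. By \eqref{eq:A} and \eqref{eq:Hk}, $\int H^2\le CAL_n\log L_n$.
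\end{proof}

\section{Proof of the Upper Bound (Theorem \ref{thm:upper})}

We first treat a finite space. Given a pseudometric $d$ on $[n]$, define a seminorm on $\reals^n$ by
\[
\norm{z}=\max_{f\in\Lip(1)}\sum_iz_i\,(f(i)-\bar f).
\]

\begin{proposition}\label{prop:finite}
Let $Z$ be a random vector with $\ex ZZ^\top\preceq I_n$, and let $\varepsilon$ be a vector of independent uniform signs. Then $\ex\norm{Z}\le C\sqrt{L_n}\log L_n\;\ex\norm{\varepsilon}$.
\end{proposition}

\begin{proof}
We may assume that $n\ge2$ and, by continuity, that $d$ is a metric. Let $g\sim N(0,I_n)$ and $G=\ex\norm{g}$. By linear programming duality, there are random numbers $\pi_{ij}\ge0$, determined by $g$, such that
\[
\sum_{i,j}\pi_{ij}d(i,j)=\norm g,\qquad\sum_ig_i(f(i)-\bar f)=\sum_{i,j}\pi_{ij}(f(i)-f(j))\quad\text{for all } f.
\]
For $i<j$ choose $c_{ij}>0$ with $c_{ij}d(i,j)\ge\ex(\pi_{ij}+\pi_{ji})$ and $\sum_{i<j}c_{ij}d(i,j)^2\le2G$. Form a network by joining each pair $i<j$ with an edge of length $1/c_{ij}$.

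Let $f_Z$ be a maximizer for $\norm Z$ with mean zero, chosen measurably. The map $F:i\mapsto f_Z(i)$ is $1$-Lipschitz into a finite-dimensional subspace of $L^2(\pr)$, and $\bar F=0$. Extended affinely along the edges, it has $\En(F)\le2G$. Write its singular value decomposition as $F(i)=\sum_ks_ku_k(i)v_k$, with $u_k$ orthonormal in $\reals^n$ and $v_k$ orthonormal in $L^2(\pr)$. Then
\[
\ex\norm Z=\sum_ks_k\,\ex[\ip{Z,u_k}v_k]\le S(F).
\]
If $S(F)>0$, take $A,f,H$ from Proposition~\ref{prop:network}. Since $H$ is deterministic, Cauchy--Schwarz gives
\[
cA\le\ex\sum_{i,j}\pi_{ij}|f(i)-f(j)|\le\sum_{i<j}c_{ij}d(i,j)\int_{\text{edge }ij}H\le\Bigl(2G\int H^2\Bigr)^{1/2}.
\]
Thus $A\le CGL_n\log L_n$. Since also $A\ge cS(F)^2/G$, we obtain
\begin{equation}\label{eq:gauss}
\ex\norm Z\le C\sqrt{L_n\log L_n}\;G.
\end{equation}

To replace $g$ by $\varepsilon$, split each $g_i$ according to whether $|g_i|\le t$. By convexity and symmetry, the bounded part has expected seminorm at most $t\,\ex\norm\varepsilon$. The other part is centered and has covariance at most $Ce^{-t^2/4}I_n$, so \eqref{eq:gauss} applies to it. This gives
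\[
G\le t\,\ex\norm\varepsilon+Ce^{-t^2/8}\sqrt{L_n\log L_n}\;G.
\]
With $t=C\sqrt{\log L_n}$ the last term is at most $G/2$, and the result follows from \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix points $x_1,\dots,x_n\in\mathcal X$, with empirical measure $\hat\mu$, and give $[n]$ the pseudometric $d(x_i,x_j)$. An optimal coupling of $\mu$ and $\hat\mu$ provides measurable functions $p_i\ge0$ with
\[
\sum_ip_i=1,\qquad\mu p_i=\frac1n,\qquad\sum_i\int p_i(x)\,d(x,x_i)\,d\mu(x)=W_1(\mu,\hat\mu).
\]
Let $\nu'=\sum_i(\nu p_i)\delta_{x_i}$. Since $\ex\nu=\mu$, we have $\ex W_1(\nu,\nu')\le W_1(\mu,\hat\mu)$. The vector with coordinates $Z_i=n\,\nu p_i-1$ is centered, and $W_1(\nu',\hat\mu)=\norm Z/n$. By \eqref{eq:dom} and Jensen's inequality,
\[
\ex\ip{Z,u}^2\le\sigma^2n\int\Bigl(\sum_iu_ip_i\Bigr)^2d\mu\le\sigma^2|u|^2\qquad(u\in\reals^n).
\]
The triangle inequality and Proposition~\ref{prop:finite} give
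\[
\ex W_1(\nu,\mu)\le2W_1(\mu,\hat\mu)+\frac{C\sigma\sqrt{L_n}\log L_n}{n}\;\ex\norm\varepsilon.
\]
Now average over independent $x_i\sim\mu$. We have
\[
\norm\varepsilon\le\sup_{f\in\Lip(1)}\sum_i\varepsilon_i(f(x_i)-\mu f)+nW_1(\mu,\hat\mu).
\]
Condition on the signs and split the sum according to them. By Jensen's inequality, the expected supremum of each part is at most $nw_n(\mu)$. So the average of $\norm\varepsilon$ is at most $3nw_n(\mu)$, which proves the theorem.
\end{proof}

\section{Proof of the Lower Bound (Theorem \ref{thm:lower})}

We construct $K$ independent noises, each costing at least $1/2$ to transport, whose sum costs only $O(\sqrt{\log K})$. Independent sampling spreads its fluctuations evenly among them, whereas a pairwise independent sample can concentrate them on one.

A \emph{system} of order $k$ and size $N$ consists of a connected graph $X$ with its graph metric, a root $o$, and weights $a^1,\dots,a^k:X\to[0,1]$. We require that $N$ is an integer, that $|X|\le N$ and $k\le N$, and that the functions $Na^i$ take integer values. With independent standard Gaussians $g^i_x$, put
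\[
\xi^i(x)=a^i(x)g_x^i,\qquad\xi=\sum_i\xi^i,\qquad
\norm z_o=\max\{\ip{f,z}:f\in\Lip(1),\ f(o)=0\}.
\]
The \emph{costs} of the system are $G_i=\ex\norm{\xi^i}_o$ and $G=\ex\norm\xi_o$. Note that $\norm z_o\le N\sum_{x\ne o}|z(x)|$. So $\ex\norm\xi_o^2\le N^5$, and the total charge $q=\sum_x\xi(x)$ has $\ex q^2\le N^2$.

\begin{lemma}[Adding One Noise]\label{lem:step}
Given a system of order $k$ and size $N\ge10$, there is a system of order $k+1$ and size between $N$ and $\exp(N^C)$ whose costs satisfy, with $g\sim N(0,1)$,
\[
G_i'\ge(1-1/N)G_i\quad(i\le k),\qquad G_{k+1}'=\ex|g|,\qquad G'\le\ex\max\{|g|,G\}+1/N.
\]
\end{lemma}

\begin{proof}
Choose an odd integer $t\in[N^{12},2N^{12}]$, and put $\ell=t^2$, $J=t^5$, $R=t^{10}$.

\emph{The graph.} A \emph{gadget} has a left and a right terminal, joined by $\ell$ paths of $\ell$ edges each. These $\ell^2$ edges are \emph{main} edges, oriented from left to right. Assign one path to each $x\in X\setminus\{o\}$, and all the others, at least $\ell/2$ of them, to $o$. Call the left and right endpoints of the middle edge of the path of $x$ by the names $x^-$ and $x^+$. On the paths of $o$, merge all these left endpoints into one vertex $o^-$ and all these right endpoints into one vertex $o^+$, keeping the parallel edges. Finally, for each edge $xx'$ of $X$, add the \emph{cross} edges $x^-x'^+$ and $x'^-x^+$.

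Start at stage $0$ with one main edge of length $1$, whose left endpoint is the new root. For $j=0,\dots,J-1$, replace each main edge $e$ of stage $j$ by $R$ gadgets that have the endpoints of $e$ as their common terminals. All their edges have length $\ell^{-j-1}$, and their main edges belong to stage $j+1$. Cross edges are never replaced. Give the final graph its path metric.

For a gadget $\mathsf c$ replacing an edge $e$ of stage $j$, put $p_{\mathsf c}=1/(JR(R\ell^2)^j)$, so that $\sum_{\mathsf c}p_{\mathsf c}=1$. In sums over $\mathsf c$, the letters $e$ and $j$ always have this meaning. For $i\le k$, put the $i$th weight $p_{\mathsf c}\ell^{j+1}a^i(x)$ at the vertex $x^-_{\mathsf c}$. Put the $(k+1)$st weight $1$ at the right endpoint of the initial edge. All other weights are zero. Horizontal position is a $1$-Lipschitz function, so the endpoints of the initial edge are at distance $1$. Hence $G'_{k+1}=\ex|g|$.

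To obtain a system, subdivide the cross edges into pieces of length $\ell^{-J}$, multiply all lengths by $\ell^J$, and divide all weights by $\ell^J$. This changes no cost. The number of vertices and a common denominator of the weights are at most $t^{CJ}\le\exp(N^C)$. We estimate the costs before this rescaling.

\emph{Slopes.} Let $f$ be $1$-Lipschitz and vanish at the root. The slope of a main edge $e$ of stage $j$, with endpoints $e^\pm$, is $y_e=\ell^j(f(e^+)-f(e^-))\in[-1,1]$. Let $y_0$ be the initial slope, and put
\[
v_{\mathsf c}^2=\ell^{-2}\sum_{e'\text{ main in }\mathsf c}(y_{e'}-y_e)^2.
\]
Each $y_e$ is the average of the slopes of the main edges that replace $e$. So the slopes along a uniformly random descending sequence of edges form a bounded martingale, and
\begin{equation}\label{eq:mart}
\sum_{\mathsf c}p_{\mathsf c}|y_e|\ge|y_0|,\qquad\sum_{\mathsf c}p_{\mathsf c}v_{\mathsf c}^2\le1/J.
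\end{equation}

\emph{The total cost.} Let $m_e=f(e^-)+\frac{\ell-1}{2\ell}(f(e^+)-f(e^-))$, and define
\[
f_{\mathsf c}(x)=\ell^{j+1}\bigl(f(x^-_{\mathsf c})-f(o^-_{\mathsf c})\bigr),\qquad z_{\mathsf c}=\ell^{j+1}\bigl(f(o^-_{\mathsf c})-m_e\bigr).
\]
The pairing of $f$ with the new total noise is
\begin{equation}\label{eq:pairing}
gy_0+\sum_{\mathsf c}p_{\mathsf c}\bigl(\ip{f_{\mathsf c},\xi_{\mathsf c}}+z_{\mathsf c}q_{\mathsf c}+\ell^{j+1}m_eq_{\mathsf c}\bigr),
\end{equation}
where the $\xi_{\mathsf c}$ are independent copies of $\xi$, with total charges $q_{\mathsf c}$.

Let $y(x)$ be the slope from $x^-_{\mathsf c}$ to $x^+_{\mathsf c}$, so that $|y(x)-y_e|\le\ell v_{\mathsf c}$. For adjacent $x,x'$ in $X$, the two cross edges give
\[
f_{\mathsf c}(x)-f_{\mathsf c}(x')\le\min\{1-y(x),\,1+y(x')\}\le1-|y_e|+\ell v_{\mathsf c}.
\]
The right side therefore bounds the Lipschitz constant of $f_{\mathsf c}$ on $X$. Also, $z_{\mathsf c}$ is the sum of $y_{e'}-y_e$ over the first $(\ell-1)/2$ edges of any path of $o$. Averaging over these paths gives $|z_{\mathsf c}|\le2\ell v_{\mathsf c}$. By \eqref{eq:mart}, the pairing \eqref{eq:pairing} is at most $|g||y_0|+(1-|y_0|)G+E_1+E_2+E_3$, where
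\begin{align*}
E_1&=\ell\sum_{\mathsf c}p_{\mathsf c}v_{\mathsf c}\bigl(\norm{\xi_{\mathsf c}}_o+2|q_{\mathsf c}|\bigr),\\
E_2&=\sum_{\mathsf c}p_{\mathsf c}(1-|y_e|)\bigl(\norm{\xi_{\mathsf c}}_o-G\bigr),\qquad
E_3=\sum_{\mathsf c}p_{\mathsf c}\ell^{j+1}m_eq_{\mathsf c}.
\end{align*}

Cauchy--Schwarz and \eqref{eq:mart} give $\ex\sup_fE_1\le3N^3\ell/\sqrt J$. In $E_2$, the $R$ independent gadgets on an edge $e$ share the coefficient $1-|y_e|\in[0,1]$. Hence $\ex\sup_fE_2\le N^3/\sqrt R$.

In $E_3$, write $m_e$ as a telescoping sum along the edges $e_0,\dots,e_j=e$ from which $e$ descends. The $i$th term has absolute value at most $\ell^{1-i}$. It is shared by $R(R\ell^2)^{j-i}$ gadgets of stage $j$, whose charges are independent and centered. Thus
\[
\ex\sup_fE_3\le\frac1J\sum_{j<J}\sum_{i=0}^j\frac{\ell^{j+2-i}N}{\sqrt{R(R\ell^2)^{j-i}}}\le\frac{2\ell^2N}{\sqrt R}.
\]
The three errors total at most $6N^3/\sqrt t\le1/N$, which proves the bound on $G'$.

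\emph{The individual costs.} Fix $i\le k$, put $\kappa=t^{-1/4}$, and let $\varphi_{\mathsf c}$ be a maximizer for $\norm{\xi^i_{\mathsf c}}_o$. We construct $f$ stage by stage, starting from $f=0$. In a gadget $\mathsf c$, first interpolate linearly along each path. If $|y_e|\le\kappa$, add a function on the path of each $x$ that vanishes at the terminals, equals $(1-\kappa)\ell^{-j-1}\varphi_{\mathsf c}(x)$ on the middle edge, and is linear on either side of it. Nothing is added on the paths of $o$, since $\varphi_{\mathsf c}(o)=0$.

An addition changes each slope by at most $3N/\ell\le\kappa$, so all main slopes stay in $[-2\kappa,2\kappa]$. A cross edge has slope at most $\kappa+(1-\kappa)$ in absolute value if an addition was made in its gadget, and at most $2\kappa$ otherwise. So $f$ is $1$-Lipschitz.

At most $N$ of the $\ell$ paths in a gadget are changed, so $v_{\mathsf c}^2\le9N^3/\ell^3$. The mean of $y_e^2$ at any stage is therefore at most $9N^3J/\ell^3=9N^3/t$. The proportion of edges with $|y_e|>\kappa$ is then at most $9N^3/\sqrt t$. Both $y_e$ and $f(o^-_{\mathsf c})$ are determined by earlier stages, so they are independent of the centered noise $\xi^i_{\mathsf c}$. Pairing $f$ with the $i$th noise and taking expectations gives
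\[
G_i'\ge(1-\kappa)(1-9N^3/\sqrt t)\,G_i\ge(1-1/N)G_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $L_n$ is below a fixed constant, independent samples from any nondegenerate law on two points suffice. Otherwise let $K=\lfloor L_n/4\rfloor$.

\emph{The law.} A single edge, with weight $1$ at the vertex other than the root, is a system of order $1$ and size $10K$. Apply Lemma~\ref{lem:step} to it $K-1$ times. With $\theta=\sqrt{2\log K}$, we have
\[
\ex\max\{|g|,G\}\le\max\{\theta,G\}+\ex(|g|-\theta)_+\le\max\{\theta,G\}+1/K.
\]
We obtain a system of order $K$ and size $N\ge10K$ with
\[
G_k\ge1/2\quad(k\in[K]),\qquad G\le\sqrt{2\log K}+2.
\]
Each step increases $\log^*$ of the size by at most $2$. So $\log^*(K^2N^{12})\le3K+C$, and hence $K^2N^{12}\le n$.

Put $\delta=N^{-6}$. Let $\mu^k$ give mass $\delta a^k(x)^2$ to each $x\ne o$ and the remaining mass to $o$. Let $\mu=\frac1K\sum_k\mu^k$.

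\emph{Independent samples.} Let $p$ be one of these $K+1$ laws, and let $m\ge N^{12}$. Replace the sample size $m$ by a Poisson variable of mean $m$. The count at each $x\ne o$ changes by at most $\delta\sqrt m$ in expected absolute value, and the counts become independent Poisson variables. The $W_1$ distance between a sum of independent centered variables $X_i$ and the centered Gaussian with the same variance is at most $\sum\ex|X_i|^3/\sum\ex X_i^2$~\cite{Goldstein}. Applied to Bernoulli sums, this shows in the limit that a Poisson law is within distance $1$ of the Gaussian law with the same mean and variance. Therefore
\[
\Bigl|\sqrt{m/\delta}\;w_m(p)-\ex\bigl\|(\sqrt{p(x)/\delta}\;g_x)_x\bigr\|_o\Bigr|\le\frac{N^2(\delta\sqrt m+1)}{\sqrt{m\delta}}\le\frac2N.
\]
The Gaussian term equals $G_k$ for $p=\mu^k$ and $G/\sqrt K$ for $p=\mu$. So for all $m\ge N^{12}$,
\begin{equation}\label{eq:iid}
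w_m(\mu^k)\ge\frac14\sqrt{\frac\delta m},\qquad w_m(\mu)\le C\sqrt{\frac{\log K}K}\sqrt{\frac\delta m}.
\end{equation}
Taking $m=n$ proves the assertion about mixtures.

\emph{Pairwise independent samples.} Let $m\in[n/2,n]$ be a multiple of $K^2N^{12}$. Choose $k\in[K]$ uniformly at random and, with an independent choice between the two cases, set
\[
\nu=\begin{cases}
\mu+\frac1K\bigl(\hat\mu^k_{m/K^2}-\mu^k\bigr)&\text{with probability }1-1/m,\\[2pt]
\hat\mu^k_m&\text{with probability }1/m.
\end{cases}
\]
All masses of the $\mu^k$ are multiples of $N^{-8}$, so $m\nu$ has nonnegative integer masses. List its $m$ atoms in uniformly random order as $Y_1,\dots,Y_m$. We have $\ex\nu=\mu$ and, for every $f$,
\[
\var(\nu f)=\frac1m\,\ex\var_{\mu^k}(f)+\frac1m\var(\mu^kf)=\frac1m\var_\mu(f).
\]
By exchangeability, each $Y_i$ has law $\mu$, and $f(Y_i)$ and $f(Y_j)$ are uncorrelated for $i\ne j$. By symmetry and polarization, $Y_i$ and $Y_j$ are independent.

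Append $n-m$ independent draws from $\mu$. Jensen's inequality and \eqref{eq:iid} give
\[
\ex W_1(\mu_n,\mu)\ge\frac mn\,\ex W_1(\nu,\mu)\ge\frac1{4K}\min_kw_{m/K^2}(\mu^k)\ge\frac1{16}\sqrt{\frac\delta n}.
\]
Comparison with the bound on $w_n(\mu)$ in \eqref{eq:iid} finishes the proof.
\end{proof}

\end{document}
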